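\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\usepackage{algorithmic,algorithm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\B{\mathcal{B}}

\title{On the Convergence of AdaGrad\\ for Nonlinear Ill-Posed Problems in $L^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coefficient identification problems are naturally posed in $L^\infty$, whereas the regularization theory of gradient methods relies on a Hilbert or uniformly convex structure. We show that AdaGrad with pointwise clipping needs no such structure. We consider finite systems with the unknown in a ball of $L^\infty$ over a finite measure space, Hilbert space data and integrable gradients. We assume that each equation satisfies the tangential cone condition, with any constant $\eta<1$, on a ball three times as large, and that the learning rate exceeds an explicit threshold. Under the discrepancy principle with noise level $\delta$, the method then makes $O(\delta^{-2})$ updates along every sample path, without knowing the norms of the derivatives. If a solution lies strictly inside the ball, the iterates for exact data converge almost surely in every $L^p$, $p<\infty$. The method is regularizing in these norms if, in addition, the gradients are continuous with respect to convergence in measure and are damped by nonsummable factors that decrease to zero, however slowly. In contrast, for every nonincreasing nonsummable step size schedule, projected stochastic gradient descent diverges on some linear problem of this class. The analysis rests on the little Grothendieck theorem.

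\smallskip
\noindent{\bf Keywords}: AdaGrad, regularizing property, nonlinear inverse problems, tangential cone condition, nonreflexive Banach space

\smallskip
\noindent{\bf AMS Subject Classifications}: 65J20, 65J22, 47J06
\end{abstract}

\section{Introduction}

We study stochastic gradient methods for the ill-posed system
\begin{equation}\label{eqn:system}
  F_i(x)=y_i^\dag,\quad i=1,\ldots,n,
\end{equation}
when the unknown $x$ is merely a bounded measurable function. Let $(\Omega,\mu)$ be a finite measure space, let $L^p$ denote the real space $L^p(\Omega,\mu)$ with norm $\|\cdot\|_p$, and let $Y$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given an initial guess $x_1\in L^\infty$ and a radius $\rho>0$, set
\begin{equation*}
  \C=\{x:\|x-x_1\|_\infty\le\rho\}\quad\mbox{and}\quad \B=\{x:\|x-x_1\|_\infty\le3\rho\}.
\end{equation*}
The operators $F_i$ map $\B$ into $Y$, and we always assume that \eqref{eqn:system} has a solution $x^\dag$ in the box $\C$. The measured data $y_i^\delta$ satisfy $\|y_i^\delta-y_i^\dag\|\le\delta$ for every $i$.

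A model case is the recovery of the coefficient $x$ in $-\nabla\cdot(x\nabla u_i)=f_i$ from the states $u_i$. The forward map is smooth on $L^\infty$. However, the gradient of the misfit is a product of two square integrable fields, and for rough coefficients it need not belong to $L^2$. Hilbert space theory can be applied after restricting $x$ to a Sobolev space embedded in $L^\infty$, but this excludes coefficients with jumps.

In Hilbert spaces, Jin, Zhou and Zou \cite{JZZ} proved that stochastic gradient descent (SGD),
\begin{equation}\label{eqn:sgd}
  x_{k+1}^\delta=x_k^\delta-\alpha_kF_{i_k}'(x_k^\delta)^*(F_{i_k}(x_k^\delta)-y_{i_k}^\delta),
\end{equation}
is regularizing under the tangential cone condition and \textit{a priori} stopping. This extended the theory of the Landweber method in \cite{HNS}. They pointed out the role of box constraints in parameter identification, and they left open adaptive step size rules, \textit{a posteriori} stopping, and the verification of their assumptions for concrete problems. \textit{A posteriori} rules have since been analyzed in \cite{JahnJin,GuJin,RSW}, and Q.~Jin \cite{QJin} obtained order optimal rates for such a rule. Banach space versions of the Landweber method and of SGD are studied in \cite{KSS,JinKereta,JLZ,GFHF,QJin}. These works use scalar step sizes and a fixed uniformly convex norm or penalty, with derivatives that are bounded in the same norm. An infinite-dimensional $L^\infty$ carries no uniformly convex functional that is bounded on a ball (cf.\ \cite{BGHV}), so this approach does not reach problem \eqref{eqn:system}. The closest results that we know in $L^\infty$ concern Newton type methods \cite{KP,PR}. They solve an optimization problem at each step and give weak-$*$ convergence.

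In this work we show that an explicit first-order method suffices, and that it converges strongly. The method is AdaGrad \cite{DHS,McMS}, which divides the stochastic gradient, point by point, by the root of the accumulated squared gradients. It is stated in Algorithm \ref{alg:ada}, where all operations on functions are pointwise and
\begin{equation*}
  Pz=\max(x_1-\rho,\min(z,x_1+\rho))
\end{equation*}
is the clipping to $\C$. The choice $\alpha_k\equiv1$ gives the standard form of AdaGrad. The switch $\chi_k\in\{0,1\}$ belongs to the stopping rule, and is specified in Section \ref{sec:main}.

\begin{algorithm}
\caption{AdaGrad for problem \eqref{eqn:system}.\label{alg:ada}}
\begin{algorithmic}[1]
\STATE Choose a learning rate $\gamma>0$, an offset $\varepsilon>0$ and step sizes $\alpha_k>0$. Set $x_1^\delta=x_1$ and $D_0=\varepsilon$.
\FOR{$k=1,2,\ldots$}
\STATE Draw $i_k$ uniformly from $\{1,\ldots,n\}$, independently of the past, and set $r_k=F_{i_k}(x_k^\delta)-y_{i_k}^\delta$.
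\STATE Compute
\begin{equation}\label{eqn:ada}
  g_k=\alpha_k\chi_kF_{i_k}'(x_k^\delta)^*r_k,\qquad D_k=(D_{k-1}^2+g_k^2)^{\frac12},\qquad x_{k+1}^\delta=P\Big(x_k^\delta-\gamma\frac{g_k}{D_k}\Big).
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Under the tangential cone condition in $L^\infty$, and for $\gamma$ above an explicit threshold, we prove a residual bound of the same form as for SGD in a Hilbert space (Theorem \ref{thm:res}). When a solution lies strictly inside $\C$, we prove strong convergence for exact data. With continuous gradients and $\alpha_k\to0$, we also prove the regularizing property (Theorem \ref{thm:conv}). The pointwise scaling cannot be replaced by a step size schedule: the projected version of \eqref{eqn:sgd} may diverge under the same assumptions (Theorem \ref{thm:sgd}).

AdaGrad has been studied extensively in finite-dimensional optimization. Our one-step identity is the one behind the regret bounds in \cite{DHS,McMS}. Weighted gradients, and the idea of bounding the accumulated gradients by the loss itself, appear in \cite{LYC}. Adaptation to an unknown diagonal geometry is shown in \cite{ENV,LPZ}, assuming that one diagonal matrix bounds the curvature everywhere. Convergence of the iterates for smooth convex functions on $\mathbb{R}^d$ is proved in \cite{TP}. Here we assume neither convexity nor a common diagonal bound, and compactness is not available. We are not aware of an earlier regularization result for a pointwise adaptive gradient method.

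Throughout, integrals are taken over $\Omega$ with respect to $\mu$, the iterates for exact data are written $x_k$, and $t_k=\sum_{j=1}^k\alpha_j$. Section \ref{sec:main} states and discusses the main results. Section \ref{sec:conv} proves the basic energy estimate and the convergence results, and Section \ref{sec:rate} derives an error rate for two-phase coefficients. Section \ref{sec:ex} treats the diffusion coefficient problem and gives two counterexamples. Section \ref{sec:conc} lists open questions, and the appendix proves the factorization theorem that we use.

\section{Main results and discussions}\label{sec:main}

We impose the following conditions on the operators.

\begin{assumption}\label{ass:F}
For each $i=1,\ldots,n$, the following conditions hold.
\begin{itemize}
\item[$\rm(i)$] For every $x\in\C$, there are bounded linear operators $F_i'(x):L^\infty\to Y$ and $F_i'(x)^*:Y\to L^1$ with $\langle r,F_i'(x)h\rangle=\int h\,F_i'(x)^*r$ for all $r\in Y$ and $h\in L^\infty$.
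\item[$\rm(ii)$] There is an $\eta\in[0,1)$, independent of $i$, such that for all $x\in\C$ and $\tilde x\in\B$,
\begin{equation}\label{eqn:tcc}
  \|F_i(\tilde x)-F_i(x)-F_i'(x)(\tilde x-x)\|\le\eta\|F_i(\tilde x)-F_i(x)\|.
\end{equation}
\item[$\rm(iii)$] If $x^j\to x$ in measure within $\C$, then $F_i'(x^j)^*r\to F_i'(x)^*r$ in $L^1$ for every $r\in Y$.
\end{itemize}
\end{assumption}

Condition (i) says that gradients are integrable functions, so that \eqref{eqn:ada} is well defined. Condition (ii) is the tangential cone condition. We impose it locally and on each equation, as in \cite{HLS,RSW}, whereas \cite{JZZ} imposes it globally on the stacked operator, with $\eta<\frac12$. Condition (iii) is used only to pass to the limit $\delta\to0$. All three are verified for the diffusion coefficient problem in Section \ref{ssec:diffusion}.

\begin{assumption}\label{ass:par}
The step sizes $\alpha_k$ are positive and nonincreasing, with $\sum_k\alpha_k=\infty$. The learning rate $\gamma$ and the discrepancy parameter $\tau$ satisfy
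\begin{equation*}
  \gamma>\frac{\eta\rho}{1-\eta}\quad\mbox{and}\quad\tau>\frac{c_2}{c_1},\qquad\mbox{where } c_1=\gamma(1-\eta)-\eta\rho,\quad c_2=\gamma(1+\eta)+\eta\rho.
\end{equation*}
\end{assumption}

No parameter depends on the size of the derivatives, and the learning rate is restricted only from below. If $\eta<\frac12$, one may take $\gamma=\rho$ and any $\tau>\frac{1+2\eta}{1-2\eta}$. We shall use the positive constants
\begin{equation*}
  \kappa=\frac{1+\eta}{1-\eta},\qquad c_0=c_1-\frac{c_2}{\tau},\qquad c_*=\frac{4\kappa^2(\gamma^2+\rho^2)^2}{c_0}.
\end{equation*}

We consider two stopping rules.
\begin{itemize}
\item[(A)] \textit{A priori} rule, as in \cite{JZZ}. Here $\chi_k\equiv1$, and the deterministic index $k(\delta)$ satisfies $k(\delta)\to\infty$ and $\delta^2t_{k(\delta)}\to0$ as $\delta\to0^+$.
\item[(D)] Discrepancy principle, in the loping form of \cite{HLS}. Here $\chi_k=1$ if $\|r_k\|>\tau\delta$ and $\chi_k=0$ otherwise, and $k(\delta)$ is the first $k$ with $\max_i\|F_i(x_k^\delta)-y_i^\delta\|\le\tau\delta$.
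\end{itemize}
Under rule (D) the iterate no longer changes after step $k(\delta)$. This can be detected without computing the full residual, by waiting until every index has been skipped since the last update \cite{GuJin,QJin}. For $\delta=0$, both rules generate the same iterates.

The estimates involve one more quantity. A \emph{weight at $x\in\C$} is a function $w\in L^1$, positive almost everywhere, such that
\begin{equation}\label{eqn:weight}
  \|F_i'(x)h\|^2\le\|h\|_w^2:=\int h^2w\qquad\mbox{for all }h\in L^\infty\mbox{ and }i=1,\ldots,n.
\end{equation}
Let $L(x)^2$ be the infimum of $\int w$ over all weights at $x$. The existence of a weight is not an additional assumption. By Assumption \ref{ass:F}(i) and the little Grothendieck theorem (Lemma \ref{lem:groth}), each $F_i'(x)$ has its own nonnegative weight. Adding these and an arbitrarily small constant gives
\begin{equation}\label{eqn:L}
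  L(x)^2\le\frac\pi2\sum_{i=1}^n\|F_i'(x)\|_{L^\infty\to Y}^2<\infty.
\end{equation}

The first result bounds the residuals and the stopping index.

\begin{theorem}[residual bound]\label{thm:res}
Let Assumptions \ref{ass:F}(i)--(ii) and \ref{ass:par} hold, and use rule {\rm(D)} with $\delta\ge0$. Then for every sequence of indices $i_k$,
\begin{equation}\label{eqn:res}
  \sum_{k=1}^\infty\alpha_k\chi_k\|r_k\|^2\le M:=\frac{\varepsilon\rho^2\mu(\Omega)+c_*\alpha_1L(x^\dag)^2}{c_0}.
\end{equation}
If $\delta>0$, then $k(\delta)$ is finite almost surely, and $\E[\sum_{k<k(\delta)}\alpha_k]\le nM(\tau\delta)^{-2}$. If moreover $\alpha_k\equiv1$, then at most $M(\tau\delta)^{-2}$ updates are made along every path.
\end{theorem}

\begin{remark}
For $\eta<\frac12$, $\gamma=\rho$ and $\alpha_k\equiv1$, we have $M\le c(\varepsilon\rho\mu(\Omega)+\rho^2L(x^\dag)^2)$, where $c$ depends only on $\eta$ and $\tau$. Suppose that one weight $w$ were valid at all points and known in advance. Then SGD in $L^2(w\,{\rm d}\mu)$ would give a bound of order $\rho^2\int w$. AdaGrad matches this bound for the best weight at the unknown solution, up to a term that vanishes with $\varepsilon$. The weight $w$ plays no part in the algorithm.
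\end{remark}

The second result gives strong convergence and the regularizing property.

\begin{theorem}[convergence for exact and noisy data]\label{thm:conv}
Let Assumptions \ref{ass:F}(i)--(ii) and \ref{ass:par} hold, and let $\|x^\dag-x_1\|_\infty<\rho$.
\begin{itemize}
\item[$\rm(i)$] Almost surely, the iterates $x_k$ for exact data converge in $L^p$, for every $1\le p<\infty$, to a solution $x^*\in\C$ of \eqref{eqn:system}.
\item[$\rm(ii)$] Suppose also that Assumption \ref{ass:F}(iii) holds and that $\alpha_k\to0$. Use rule {\rm(A)} or rule {\rm(D)}, with the same random indices as in {\rm(i)}. Then along any sequence of data with $\delta\to0^+$, and for every $1\le p<\infty$,
\begin{equation*}
  \|x_{k(\delta)}^\delta-x^*\|_p\to0\ \mbox{ almost surely},\qquad\mbox{and}\qquad\E[\|x_{k(\delta)}^\delta-x^*\|_p^2]\to0.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{remark}
The limit $x^*$ may depend on the path. It equals $x^\dag$ if the solution in $\C$ is unique. The case $p=\infty$ cannot be included: if $x_1$ and all gradients are continuous functions, so are the iterates, while the solution may have jumps.
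\end{remark}

\begin{remark}
The decay of $\alpha_k$ in part {\rm(ii)} may be arbitrarily slow. Unlike for SGD in Hilbert spaces \cite{JZZ}, it cannot be omitted under rule {\rm(A)}; see Proposition \ref{prop:const}. Under rule {\rm(D)}, the hypotheses of Theorem \ref{thm:res} already imply that every weak-$*$ cluster point $x$ of the stopped iterates, as $\delta\to0^+$, is a solution. Indeed, \eqref{eqn:tcc} gives
\begin{equation}\label{eqn:lin-res}
  \|F_i'(x^\dag)(x_{k(\delta)}^\delta-x^\dag)\|\le(1+\eta)(1+\tau)\delta.
\end{equation}
Hence $F_i'(x^\dag)(x-x^\dag)=0$ by Assumption \ref{ass:F}(i), and $F_i(x)=y_i^\dag$ by \eqref{eqn:tcc}.
\end{remark}

The last result shows that Theorem \ref{thm:conv} has no counterpart for SGD, even with clipping and exact data.

\begin{theorem}[divergence of projected SGD]\label{thm:sgd}
Let $\{\alpha_k\}$ be positive and nonincreasing, with $\sum_k\alpha_k=\infty$. Let $n=1$, $x_1=0$ and $\rho=1$. There exist a linear operator $F:L^\infty(0,2)\to\ell^2$ satisfying Assumption \ref{ass:F} with $\eta=0$, and an $x^\dag$ with $\|x^\dag\|_\infty=\frac12$, such that the iterates
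\begin{equation}\label{eqn:psgd}
  x_{k+1}=P\big(x_k-\alpha_kF^*(Fx_k-Fx^\dag)\big)
\end{equation}
do not converge in $L^1(0,2)$.
\end{theorem}

The proofs of Theorems \ref{thm:res} and \ref{thm:conv} rest on three observations. First, \eqref{eqn:L} supplies a Hilbert geometry at the solution. Second, the cone condition transfers this geometry to every other point, up to a defect in $L^1$ that is quadratic in the residual. A large learning rate makes the defect harmless. Third, the overshoot caused by a large learning rate is controlled by applying the cone condition at the solution shifted by part of the current step.

\section{Convergence of AdaGrad}\label{sec:conv}

We begin with the consequences of the cone condition.

\begin{lemma}\label{lem:cone}
Let Assumption \ref{ass:F}(i)--(ii) hold. Let $x,x^*\in\C$, let $w$ be a weight at $x^*$, and set $e=x-x^*$ and $d=F_i(x)-F_i(x^*)$.
\begin{itemize}
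\item[$\rm(i)$] We have $\|d\|\le(1-\eta)^{-1}\|e\|_w$. In particular, $F_i$ is continuous on $\C$ with respect to convergence in measure.
\item[$\rm(ii)$] If $\|h\|_\infty\le2\rho$, then $\|F_i'(x)(e+h)-d\|\le\eta\|d\|+\kappa\|h\|_w$.
\item[$\rm(iii)$] For every $r\in Y$, there is a splitting $F_i'(x)^*r=q+s$ with
\begin{equation*}
  \int\frac{q^2}{w}\le\kappa^2\|r\|^2\quad\mbox{and}\quad\|s\|_1\le\frac{\eta}{2\rho}\|d\|\|r\|.
\end{equation*}
\end{itemize}
\end{lemma}
\begin{proof}
Let $\|h\|_\infty\le2\rho$. Then $x^*-h\in\B$, and we set $b=F_i(x^*-h)-F_i(x^*)$. Condition \eqref{eqn:tcc} at $x^*$ and \eqref{eqn:weight} give
\begin{equation*}
  (1-\eta)\|b\|\le\|F_i'(x^*)h\|\le\|h\|_w.
\end{equation*}
The choice $h=-e$ proves the inequality in (i), and continuity follows by dominated convergence. Next, \eqref{eqn:tcc} at $x$ with $\tilde x=x^*-h$ reads $\|b-d+F_i'(x)(e+h)\|\le\eta\|b-d\|$. Therefore
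\begin{equation*}
  \|F_i'(x)(e+h)-d\|\le\eta\|d\|+(1+\eta)\|b\|,
\end{equation*}
which gives (ii).

Now apply (ii) to $h$ and to $-h$, with $\|h\|_\infty=2\rho$, and subtract. By homogeneity,
\begin{equation}\label{eqn:two-norm}
  \|F_i'(x)h\|\le\frac{\eta\|d\|}{2\rho}\|h\|_\infty+\kappa\|h\|_w\qquad\mbox{for all }h\in L^\infty.
\end{equation}
The set of all $q$ obeying the bound in (iii) is the image of a closed ball of $L^2$ under multiplication by $w^{1/2}$, so it is convex and weakly compact in $L^1$. Its sum with the closed ball of all $s$ obeying the bound in (iii) is therefore closed and convex. The support function of this sum at $h\in L^\infty$ is $\|r\|$ times the right hand side of \eqref{eqn:two-norm}. By \eqref{eqn:two-norm} and the separation theorem, the sum contains $F_i'(x)^*r$.
\end{proof}

To record the effect of clipping, let $z_k=x_k^\delta-\gamma g_k/D_k$, $N_k=D_k(z_k-Pz_k)$ and $\Delta_k=x_{k+1}^\delta-x_k^\delta$. Then, pointwise,
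\begin{equation}\label{eqn:step}
  D_k\Delta_k=-\gamma g_k-N_k,\qquad |N_k|\le\gamma|g_k|,\qquad |g_k\Delta_k|\le\gamma\frac{g_k^2}{D_k}\le2\gamma(D_k-D_{k-1}).
\end{equation}
In particular, $g_k$, $D_k$ and $N_k$ are integrable. Wherever $N_k\ne0$, we have $x_{k+1}^\delta=x_1+\rho\,\mathrm{sign}\,N_k$. Thus for every $x^*\in\C$,
\begin{equation}\label{eqn:normal}
  N_k(x_{k+1}^\delta-x^*)\ge(\rho-\|x^*-x_1\|_\infty)|N_k|\ge0.
\end{equation}

The next estimate takes the place of the monotonicity of the error in Hilbert spaces. It holds along every path.

\begin{prop}\label{prop:energy}
Let Assumptions \ref{ass:F}(i)--(ii) and \ref{ass:par} hold, and let $x^*\in\C$ be any solution of \eqref{eqn:system}. For $1\le m\le l$, set
\begin{equation*}
  e_k=x_k^\delta-x^*,\quad V_k=\int D_{k-1}e_k^2,\quad S=\sum_{k=m}^l\alpha_k\chi_k\|r_k\|^2,\quad S'=\sum_{k=m}^l\alpha_k\chi_k\|r_k\|.
\end{equation*}
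Then for every sequence of indices,
\begin{align}
  \int(D_l-D_{m-1})&\le\kappa L(x^*)(\alpha_mS)^{\frac12}+\frac{\eta}{2\rho}(S+\delta S'),\label{eqn:D}\\
  V_{l+1}+c_0S+2\sum_{k=m}^l\int N_ke_{k+1}&\le V_m+c_*\alpha_mL(x^*)^2+\theta_l,\label{eqn:energy}
\end{align}
where $\theta_l=0$ under rule {\rm(D)} and $\theta_l=\frac12c_2\tau\delta^2t_l$ under rule {\rm(A)}.
\end{prop}
\begin{proof}
Fix a weight $w$ at $x^*$, and set $W=\int w$ and $a_k=\alpha_k\chi_k$. It suffices to prove both estimates with $W$ in place of $L(x^*)^2$, and then take the infimum. All sums run over $m\le k\le l$, where $a_k^2\le\alpha_ma_k$. The vector $d_k=F_{i_k}(x_k^\delta)-F_{i_k}(x^*)$ satisfies $\|d_k-r_k\|\le\delta$.

By Lemma \ref{lem:cone}(iii), $g_k=q_k+s_k$ with
\begin{equation*}
  \int\frac{q_k^2}{w}\le\kappa^2a_k^2\|r_k\|^2\quad\mbox{and}\quad\|s_k\|_1\le\frac{\eta}{2\rho}a_k\|r_k\|(\|r_k\|+\delta).
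\end{equation*}
Pointwise, $D_l-D_{m-1}\le(\sum g_k^2)^{1/2}\le(\sum q_k^2)^{1/2}+\sum|s_k|$. The Cauchy--Schwarz inequality gives
\begin{equation*}
  \int\Big(\sum q_k^2\Big)^{\frac12}\le W^{\frac12}\Big(\sum\int\frac{q_k^2}{w}\Big)^{\frac12}\le\kappa(\alpha_mWS)^{\frac12},
\end{equation*}
and \eqref{eqn:D} follows.

Next, the identity $e_{k+1}^2-e_k^2=2\Delta_ke_{k+1}-\Delta_k^2$ and \eqref{eqn:step} yield
\begin{equation}\label{eqn:identity}
  V_{k+1}-V_k+2\int N_ke_{k+1}=\int(D_k-D_{k-1})e_k^2-2\gamma\int g_ke_{k+1}-\int D_k\Delta_k^2.
\end{equation}
Let $\Lambda>0$ be arbitrary, and set $A_k=\{D_k>\Lambda w\}$ and $h_k=\Delta_k1_{A_k}$. The right hand side of \eqref{eqn:identity} equals ${\rm I}_k+{\rm II}_k+{\rm III}_k$, with
\begin{equation*}
  {\rm I}_k=\int(D_k-D_{k-1})e_k^2,\qquad{\rm II}_k=-2\gamma\int_{\Omega\setminus A_k}g_k\Delta_k,\qquad{\rm III}_k=-2\gamma\int g_k(e_k+h_k)-\int D_k\Delta_k^2.
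\end{equation*}
Since $|e_k|\le2\rho$, estimate \eqref{eqn:D} gives
\begin{equation*}
  \sum{\rm I}_k\le4\rho^2\kappa(\alpha_mWS)^{\frac12}+2\eta\rho(S+\delta S').
\end{equation*}
At each point of $\Omega$ the sequence $D_k$ is nondecreasing, so its increments over the indices with $D_k\le\Lambda w$ add up to at most $\Lambda w$. By \eqref{eqn:step},
\begin{equation*}
  \sum{\rm II}_k\le4\gamma^2\Lambda W.
\end{equation*}
For the last term, $\|h_k\|_\infty\le2\rho$, so Lemma \ref{lem:cone}(ii) applies and gives
\begin{align*}
  \int g_k(e_k+h_k)&\ge a_k\big(\langle r_k,d_k\rangle-\eta\|r_k\|\|d_k\|-\kappa\|r_k\|\|h_k\|_w\big)\\
  &\ge a_k\big((1-\eta)\|r_k\|^2-(1+\eta)\delta\|r_k\|-\kappa\|r_k\|\|h_k\|_w\big).
\end{align*}
Moreover, $\int D_k\Delta_k^2\ge\Lambda\|h_k\|_w^2$, and
\begin{equation*}
  2\gamma\kappa a_k\|r_k\|\|h_k\|_w-\Lambda\|h_k\|_w^2\le\Lambda^{-1}\gamma^2\kappa^2a_k^2\|r_k\|^2.
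\end{equation*}
Consequently,
\begin{equation*}
  \sum{\rm III}_k\le-2\gamma(1-\eta)S+2\gamma(1+\eta)\delta S'+\Lambda^{-1}\gamma^2\kappa^2\alpha_mS.
\end{equation*}
We sum \eqref{eqn:identity}, insert the three bounds, and take the infimum over $\Lambda$. This gives
\begin{align*}
  V_{l+1}+2\sum\int N_ke_{k+1}+2c_1S-2c_2\delta S'&\le V_m+4\kappa(\gamma^2+\rho^2)(\alpha_mWS)^{\frac12}\\
  &\le V_m+c_0S+c_*\alpha_mW.
\end{align*}
Under rule (D), $\delta S'\le S/\tau$. Under rule (A), Young's inequality gives $\delta S'\le S/\tau+\frac14\tau\delta^2t_l$. In both cases \eqref{eqn:energy} follows from the definition of $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:res}]
Take $x^*=x^\dag$ and $m=1$ in \eqref{eqn:energy}. Then \eqref{eqn:normal} and $V_1\le\varepsilon\rho^2\mu(\Omega)$ give \eqref{eqn:res}. For $\delta>0$ it follows that $\sum_k\alpha_k\chi_k\le M(\tau\delta)^{-2}$, which is the bound on the number of updates when $\alpha_k\equiv1$. The event $\{k<k(\delta)\}$ is determined by $i_1,\ldots,i_{k-1}$. On this event at least one equation fails the discrepancy test, so $\chi_k=1$ with conditional probability at least $1/n$. Thus
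\begin{equation*}
  \E\Big[\sum_{k<k(\delta)}\alpha_k\Big]\le n\,\E\Big[\sum_{k=1}^\infty\alpha_k\chi_k\Big]\le\frac{nM}{(\tau\delta)^2}.
\end{equation*}
Since $\sum_k\alpha_k=\infty$, the index $k(\delta)$ is finite almost surely.
\end{proof}

\subsection{Convergence for exact data}

We adapt the Cauchy sequence argument of \cite[Theorem 2.3]{HNS}. The inner product is the one given by the limit of the functions $D_k$, so it depends on the path.

\begin{proof}[Proof of Theorem \ref{thm:conv}(i)]
Let $\delta=0$ and $e_k=x_k-x^\dag$, and apply Proposition \ref{prop:energy} with the solution $x^\dag$. Since $\|x^\dag-x_1\|_\infty<\rho$, the estimates \eqref{eqn:normal}--\eqref{eqn:energy} show that along every path
\begin{equation*}
  \sum_k\alpha_k\|r_k\|^2\le M,\qquad\sum_k\|N_k\|_1<\infty,\qquad D:=\lim_{k\to\infty}D_k\in L^1.
\end{equation*}
Hence both of the quantities
\begin{equation*}
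  S_m=\sum_{k\ge m}\alpha_k\|r_k\|^2\quad\mbox{and}\quad b_m=6\rho\int(D-D_{m-1})+\sum_{k\ge m}\|N_k\|_1
\end{equation*}
tend to zero as $m\to\infty$. By \eqref{eqn:tcc}, $\int g_ke_k\ge0$. Thus \eqref{eqn:identity}, \eqref{eqn:step} and \eqref{eqn:normal} imply
\begin{equation*}
  V_{k+1}\le V_k+4(\gamma^2+\rho^2)\int(D_k-D_{k-1}).
\end{equation*}
The last terms are summable, so $V_k$ converges. Since $\int(D-D_{k-1})\to0$, the sequence $\|e_k\|_D^2=\int De_k^2$ converges to the same limit.

Let $R_l=\max_i\|F_i(x_l)-y_i^\dag\|$. The index $i_l$ is uniform and independent of $x_l$, so $\E[R_l^2]\le n\E[\|r_l\|^2]$. Hence $\sum_l\alpha_lR_l^2<\infty$ almost surely, and we fix a path with this property. Since $t_l\to\infty$, the series $\sum_l\alpha_l/t_l$ diverges by the Abel--Dini theorem. Therefore the set
\begin{equation*}
  G=\{l:t_lR_l^2\le1\}
\end{equation*}
is infinite.

Let $l\in G$ and $m<l$. By \eqref{eqn:step}, $D_ke_{k+1}-D_{k-1}e_k=(D_k-D_{k-1})e_k-\gamma g_k-N_k$. Summation gives $D(e_l-e_m)=-\gamma\sum_{k=m}^{l-1}g_k+\zeta$, where
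\begin{equation*}
  \zeta=(D-D_{l-1})e_l-(D-D_{m-1})e_m+\sum_{k=m}^{l-1}\big((D_k-D_{k-1})e_k-N_k\big)
\end{equation*}
satisfies $\|\zeta\|_1\le b_m$. Two applications of \eqref{eqn:tcc} at $x_k$ give
\begin{equation*}
  \|F_{i_k}'(x_k)e_l\|\le\|F_{i_k}'(x_k)(x_l-x_k)\|+\|F_{i_k}'(x_k)e_k\|\le2R_l+4\|r_k\|.
\end{equation*}
By the Cauchy--Schwarz inequality and the choice of $l$,
\begin{equation*}
  \Big|\int D(e_l-e_m)e_l\Big|\le\gamma\sum_{k=m}^{l-1}\alpha_k\|r_k\|(2R_l+4\|r_k\|)+2\rho b_m\le\gamma(2S_m^{\frac12}+4S_m)+2\rho b_m.
\end{equation*}
We insert this bound into the identity
\begin{equation*}
  \|e_l-e_m\|_D^2=2\int D(e_l-e_m)e_l+\|e_m\|_D^2-\|e_l\|_D^2
\end{equation*}
and obtain $\sup_{l\in G,\,l>m}\|e_l-e_m\|_D\to0$ as $m\to\infty$. Any two indices $m,m'$ can be compared with a common larger $l\in G$, so $\{x_k\}$ is a Cauchy sequence for $\|\cdot\|_D$.

Since $D\ge\varepsilon$, the iterates converge in $L^2$ to some $x^*\in\C$. They are uniformly bounded, so they converge in every $L^p$ with $p<\infty$. Finally, $R_l\to0$ along $G$, and Lemma \ref{lem:cone}(i) shows that $x^*$ solves \eqref{eqn:system}.
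\end{proof}

\subsection{Convergence for noisy data}

In this part, the quantities generated from noisy data carry the superscript $\delta$, and limits are taken along a given sequence of data with $\delta\to0^+$. We first show that finitely many steps are stable.

\begin{lemma}\label{lem:stab}
Let Assumption \ref{ass:F} hold, and fix a sequence of indices. Under either rule, and for every $k$, we have $x_k^\delta\to x_k$ and $D_{k-1}^\delta\to D_{k-1}$ in $L^1$.
\end{lemma}
\begin{proof}
The case $k=1$ is trivial. Assume the assertion for $k$. Then $r_k^\delta\to r_k$ by Lemma \ref{lem:cone}(i). The operators $F_{i_k}'(x_k^\delta)^*$ converge pointwise by Assumption \ref{ass:F}(iii), and so they are uniformly bounded. Hence
\begin{equation*}
  F_{i_k}'(x_k^\delta)^*r_k^\delta\to F_{i_k}'(x_k)^*r_k\quad\mbox{in }L^1.
\end{equation*}
If $r_k\ne0$, then $\chi_k^\delta=1$ for small $\delta$. If $r_k=0$, the above limit is zero and the value of $\chi_k^\delta$ is irrelevant. In both cases $g_k^\delta\to g_k$ in $L^1$. The maps $(D,g)\mapsto(D^2+g^2)^{1/2}$ and $(D,g)\mapsto g(D^2+g^2)^{-1/2}$ are Lipschitz on $[\varepsilon,\infty)\times\mathbb{R}$, and clipping is nonexpansive. The assertion for $k+1$ now follows from \eqref{eqn:ada}.
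\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}(ii)]
Fix a path on which $x_k\to x^*$ and all the countably many indices $k(\delta)$ are finite. Almost every path has these properties. We apply Proposition \ref{prop:energy} with the solution $x^*$. This is allowed although $x^*$ depends on the path, because the proposition is deterministic.

Fix $m$. Under rule (A), take $l=k(\delta)-1$, which is at least $m$ for small $\delta$. Under rule (D), take any $l\ge\max(m,k(\delta))$. In both cases $x_{l+1}^\delta=x_{k(\delta)}^\delta$, and $\theta_l\to0$ as $\delta\to0^+$. By \eqref{eqn:energy} and \eqref{eqn:normal},
\begin{equation*}
  \varepsilon\|x_{k(\delta)}^\delta-x^*\|_2^2\le\int D_{m-1}^\delta(x_m^\delta-x^*)^2+c_*\alpha_mL(x^*)^2+\theta_l.
\end{equation*}
Lemma \ref{lem:stab}, dominated convergence and $D_{m-1}\le D$ give
\begin{equation*}
  \limsup_{\delta\to0^+}\ \varepsilon\|x_{k(\delta)}^\delta-x^*\|_2^2\le\|x_m-x^*\|_D^2+c_*\alpha_mL(x^*)^2.
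\end{equation*}
The right hand side tends to zero as $m\to\infty$, by the proof of part (i), the bound \eqref{eqn:L} and $\alpha_m\to0$. This proves almost sure convergence for $p=2$. The other values of $p$, and the convergence in expectation, follow from $|x_{k(\delta)}^\delta-x^*|\le2\rho$.
\end{proof}

\begin{remark}
Theorem \ref{thm:conv} remains true for random reshuffling, where each block of $n$ indices is an independent uniform permutation. Randomness was used only to show that $k(\delta)<\infty$ and that $G$ is infinite. Both arguments can be restricted to the first step of each block, whose index is uniform and independent of the past. The series $\sum\alpha_k$ and $\sum\alpha_k/t_k$ still diverge along these steps, because their terms are nonincreasing.
\end{remark}

\section{Convergence rates}\label{sec:rate}

The source condition associated with the norm of $L^\infty$ requires a subgradient of the norm at $x^\dag-x_1$ to lie in the range of the adjoint derivative. When this subgradient vanishes only on a null set, $x^\dag$ is a two-phase coefficient. For such solutions, which lie on the boundary of the box, the discrepancy principle yields a rate. The measure condition below, and the way it is used, are borrowed from bang-bang control; see, e.g., \cite{WW}.

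\begin{corollary}\label{cor:rate}
Let the hypotheses of Theorem \ref{thm:res} hold, with $\delta>0$. Suppose that there are $\omega_i\in Y$ and $\nu,c_\psi>0$ such that $\psi=\sum_iF_i'(x^\dag)^*\omega_i$ satisfies
\begin{equation*}
  x^\dag=x_1+\rho\,\mathrm{sign}\,\psi\quad\mbox{and}\quad\mu\{|\psi|\le t\}\le c_\psi t^\nu\quad\mbox{for all }t>0.
\end{equation*}
Then almost surely $\|x_{k(\delta)}^\delta-x^\dag\|_1\le c\,\delta^{\frac{\nu}{\nu+1}}$, where $c$ is independent of $\delta$ and of the path.
\end{corollary}
\begin{proof}
The stopped iterate exists almost surely by Theorem \ref{thm:res}. Let $e=x_{k(\delta)}^\delta-x^\dag$. Since $x_{k(\delta)}^\delta\in\C$, we have $\psi e\le0$ almost everywhere. By \eqref{eqn:lin-res},
\begin{equation*}
  \int|\psi||e|=-\sum_i\langle\omega_i,F_i'(x^\dag)e\rangle\le c'\delta,\qquad c'=(1+\eta)(1+\tau)\sum_i\|\omega_i\|.
\end{equation*}
Splitting $\Omega$ according to whether $|\psi|>t$ gives $\|e\|_1\le c'\delta/t+2\rho c_\psi t^\nu$. Now take $t=\delta^{1/(\nu+1)}$.
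\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A measurable diffusion coefficient}\label{ssec:diffusion}

Let $\Omega\subset\mathbb{R}^d$ be any bounded open set, and let $f_i\in H^{-1}(\Omega)$ and $b_i\in H^1(\Omega)$. Denote by $u_i(x)\in b_i+H_0^1(\Omega)$ the weak solution of $-\nabla\cdot(x\nabla u)=f_i$, and set
\begin{equation*}
  F_i(x)=\nabla u_i(x)\in Y=L^2(\Omega)^d.
\end{equation*}

\begin{prop}\label{prop:diffusion}
If $x_1\ge a_0>5\rho$ almost everywhere, then Assumption \ref{ass:F} holds with $\eta=4\rho/(a_0-\rho)$.
\end{prop}
\begin{proof}
Coefficients in $\B$ are bounded below by $2\rho$, so $F_i$ is well defined. Let $x\in\C$ and $u=u_i(x)$. For $h\in L^\infty$ and $r\in Y$, define $v,p\in H_0^1(\Omega)$ by
\begin{equation*}
  \int x\nabla v\cdot\nabla\varphi=-\int h\nabla u\cdot\nabla\varphi,\qquad\int x\nabla p\cdot\nabla\varphi=\int r\cdot\nabla\varphi,\qquad\varphi\in H_0^1(\Omega).
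\end{equation*}
Then $F_i'(x)h=\nabla v$ and $F_i'(x)^*r=-\nabla u\cdot\nabla p\in L^1$, which gives (i).

The computation for (ii) is classical; cf.\ \cite{Hanke}. Let $\tilde x=x+h\in\B$ and $\tilde u=u_i(\tilde x)$. Subtracting the weak formulations gives
\begin{equation*}
  \int x\nabla(\tilde u-u-v)\cdot\nabla\varphi=-\int h\nabla(\tilde u-u)\cdot\nabla\varphi.
\end{equation*}
Take $\varphi=\tilde u-u-v$, and use $x\ge a_0-\rho$ and $\|h\|_\infty\le4\rho$. This proves \eqref{eqn:tcc}.

Finally, let $x^j\to x$ in measure within $\C$, with corresponding functions $u^j$ and $p^j$. Then
\begin{equation*}
  (a_0-\rho)\|\nabla(u^j-u)\|\le\|(x^j-x)\nabla u\|\to0
\end{equation*}
by dominated convergence, and likewise $\nabla p^j\to\nabla p$ in $Y$. The products converge in $L^1$, which is (iii).
\end{proof}

Thus Theorems \ref{thm:res} and \ref{thm:conv} apply to every measurable coefficient with $\|x^\dag-x_1\|_\infty<\rho<a_0/5$. This holds in any dimension, with no regularity of the coefficient or the domain, and with no bound on $\nabla u_i$ beyond finite energy. Each update costs one forward and one adjoint solve.

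\subsection{Divergence of projected SGD}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Let $\phi_j$, $j\ge1$, be the Rademacher functions on $(0,1)$, extended by zero to $(0,2)$. Let $I_j\subset(1,2)$ be disjoint intervals of lengths $m_j\in(0,2^{-j}]$, and let $0\le\lambda_j\le2^{-j}$. These numbers are chosen below. Define
\begin{equation*}
  p^j(x)=\frac1{m_j}\int_{I_j}x,\qquad q^j(x)=\int x\phi_j,\qquad Fx=\big(\lambda_j(p^j(x)+q^j(x)),\ \lambda_jq^j(x)\big)_{j\ge1}.
\end{equation*}
The functionals $p^j$ and $q^j$ have densities of $L^1$ norm one. Hence $F^*$ maps $\ell^2$ boundedly into $L^1$, and Assumption \ref{ass:F} holds with $\eta=0$. Let $x^\dag=\frac121_{(1,2)}$.

As long as no clipping occurs on $(0,1)$, the iterate \eqref{eqn:psgd} equals $\sum_jq_k^j\phi_j$ on $(0,1)$ and a constant $p_k^j$ on $I_j$. The pairs $(p_k^j,q_k^j)$ evolve independently of each other. Dropping the index $j$, we have $p_1=q_1=0$ and
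\begin{equation}\label{eqn:block}
  p_{k+1}=P\Big(p_k-\frac{\alpha_k\lambda^2}{m}\big(p_k+q_k-\tfrac12\big)\Big),\qquad q_{k+1}=q_k-\alpha_k\lambda^2\big(p_k+2q_k-\tfrac12\big).
\end{equation}
For $0<2\alpha_1\lambda^2\le1$, this recursion has the following properties.

(a) The number $q_{k+1}$ is a convex combination of $q_k$ and $\frac14-\frac12p_k$. Hence $q_k\in[-\frac14,\frac34]$ and $|q_k|\le\frac32\lambda^2t_k$, whatever the value of $m$.

(b) If $\alpha_N\lambda^2\ge8m$, then $p_k=(-1)^k$ for $2\le k\le N+1$. Indeed, $p_2=1$. If $p_k=\pm1$, then by (a) the number $p_k+q_k-\frac12$ has the sign of $p_k$ and modulus at least $\frac14$, so the step reaches the opposite end of $[-1,1]$.

(c) If $m$ is small enough, then $q_k\ge\frac18$ for some $k$. To see this, choose $N$ with $\lambda^2(\frac14t_N-\alpha_1)>\frac34$, and $m$ as in (b). The alternating sum $\sum_{k\le N}\alpha_kp_k$ has modulus at most $\alpha_1$. If $q_k<\frac18$ for all $k\le N$, then
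\begin{equation*}
  q_{N+1}=\lambda^2\sum_{k\le N}\alpha_k\big(\tfrac12-2q_k-p_k\big)\ge\lambda^2\big(\tfrac14t_N-\alpha_1\big)>\tfrac34,
\end{equation*}
contrary to (a).

(d) If $\alpha_k\to0$, then $q_k\to0$. Indeed, \eqref{eqn:block} is the projected gradient method on $[-1,1]\times\mathbb{R}$, in the inner product $mpp'+qq'$, for a strongly convex quadratic function with minimizer $(\frac12,0)$. For large $k$, each step reduces the distance to the minimizer by a factor $1-c\alpha_k$ with a fixed $c>0$.

Suppose first that $\inf_k\alpha_k>0$. Take $\lambda_j=0$ for $j\ge2$, take $\lambda_1>0$ with $2\alpha_1\lambda_1^2\le1$, and let $8m_1\le\lambda_1^2\inf_k\alpha_k$. By (a) there is no clipping on $(0,1)$, and by (b) the iterates alternate on $I_1$ forever.

Now let $\alpha_k\to0$. Set $K_0=1$, and suppose that $K_{j-1}$ is given. By (a), choose $\lambda_j>0$ so small that $2\alpha_1\lambda_j^2\le1$ and $|q_k^j|\le2^{-j-3}$ for $k\le K_{j-1}$. Choose $m_j$ according to (c). By (d), choose $K_j>K_{j-1}$ such that $|q_k^j|\le2^{-j-3}$ for $k\ge K_j$. For each $k$, at most one $j$ has $|q_k^j|>2^{-j-3}$, and so
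\begin{equation*}
  \sum_j|q_k^j|\le\tfrac34+\tfrac18<1.
\end{equation*}
By induction on $k$, no clipping ever occurs on $(0,1)$, and \eqref{eqn:block} describes the iterates for all $k$. By (d), $x_k\to0$ weakly in $L^2(0,1)$. On the other hand, for each $j$ there is a $k\in(K_{j-1},K_j)$ with $\|x_k\|_{L^1(0,1)}\ge q_k^j\ge\frac18$. Thus $\{x_k\}$ does not converge in $L^1$.
\end{proof}

\subsection{Constant step sizes}

Finally, we show that the condition $\alpha_k\to0$ cannot be dropped from Theorem \ref{thm:conv}(ii).

\begin{prop}\label{prop:const}
Let $\alpha_k\equiv1$, and let $\gamma,\varepsilon,\rho>0$ be arbitrary. Consider the scalar equation $\lambda x=0$, with $\lambda=(6\varepsilon/\gamma)^{1/2}$ and $x_1=x^\dag=0$, and use rule {\rm(A)} with $k(\delta)=\lceil1/\delta\rceil$. There are data $|y^\delta|\le\delta$ such that $\liminf_{\delta\to0^+}|x_{k(\delta)}^\delta|>0$.
\end{prop}
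\begin{proof}
Write $y^\delta=\lambda\xi$ and $v_k=x_k^\delta-\xi$, so that $v_1=-\xi$ and $g_k=\lambda^2v_k$. Let $c=\min(\gamma,\rho)/6$. We claim that $|v_{k+1}|\ge2|v_k|$ as long as $|v_1|,\ldots,|v_k|\le c$. If this holds for the earlier steps, then $D_k^2\le\varepsilon^2+\frac43\lambda^4c^2\le4\varepsilon^2$, and so $\gamma\lambda^2/D_k\in[3,6]$. The unclipped iterate $\xi+(1-\gamma\lambda^2/D_k)v_k$ has modulus at most $6c\le\rho$. It is therefore not clipped, and the claim follows.

The function $\xi\mapsto\max_{k\le k(\delta)}|v_k|$ is continuous and vanishes at $\xi=0$. For small $\delta$ it exceeds $c$ at $\xi=\delta/\lambda$, by the claim. Hence it equals $c$ for some $\xi\in(0,\delta/\lambda)$. By the claim again, the maximum is then attained at $k=k(\delta)$. Thus $|x_{k(\delta)}^\delta|\ge c-\delta/\lambda$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have extended the convergence theory of stochastic gradient methods under the tangential cone condition from Hilbert spaces to $L^\infty$. Under Assumptions \ref{ass:F} and \ref{ass:par}, standard AdaGrad with the discrepancy principle keeps the bound $O(\delta^{-2})$ on the number of updates. With vanishing step sizes, and a solution strictly inside the box, it is regularizing in every $L^p$ with $p<\infty$. Projected SGD may diverge on the same class of problems.

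Several questions remain open. First, we have no error rate under the H\"older source conditions of \cite{JZZ}, since pointwise scaling does not preserve the range of the adjoint. Second, we do not know whether the lower bound on $\gamma$ is necessary, or whether $\alpha_k\to0$ is needed for strong convergence under rule (D). Third, the analysis uses that $D_k$ never decreases. It therefore does not cover RMSProp or Adam, whose forgetting of past gradients can prevent convergence even in convex optimization \cite{RKK}.

\appendix
\section{The little Grothendieck theorem}

We need the following form of a classical theorem of Grothendieck; see \cite{Maurey,Pisier}. For completeness we include the standard extremal argument; cf.\ \cite[Chapter 7]{AK}.

\begin{lemma}\label{lem:groth}
Let $T:Y\to L^1$ be a bounded linear operator, and let $K:L^\infty\to Y$ be its adjoint. There is a nonnegative $w\in L^1$ with $\int w\le\frac\pi2\|K\|^2$ such that $\|Kh\|^2\le\int h^2w$ for all $h\in L^\infty$.
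\end{lemma}
\begin{proof}
Let $Q$ be the set of all functions $u=(\sum_j|Tr_j|^2)^{1/2}$, where $\{r_j\}\subset Y$ is a finite family with $\sum_j\|r_j\|^2\le1$. If $\xi_j$ are independent standard Gaussian variables, then
\begin{equation*}
  \int u=\sqrt{\pi/2}\ \E\Big[\Big\|T\sum_j\xi_jr_j\Big\|_1\Big]\le\sqrt{\pi/2}\,\|T\|.
\end{equation*}
Hence $\sigma=\sup_{u\in Q}\int u$ satisfies $\sigma^2\le\frac\pi2\|K\|^2$. If $u,v\in Q$, then $(\frac12(u^2+v^2))^{1/2}\in Q$, and pointwise (with $0/0=0$)
\begin{equation*}
  \Big(\frac{u^2+v^2}{2}\Big)^{\frac12}-\frac{u+v}{2}\ge\frac{(u-v)^2}{5(u+v)}.
\end{equation*}
By the Cauchy--Schwarz inequality, $\|u-v\|_1^2\le10\sigma(\sigma-\frac12\int(u+v))$. Thus a maximizing sequence converges in $L^1$ to some $u\ge0$ with $\int u=\sigma$.

Let $\|r\|=1$ and $t>0$. For $v\in Q$, the function $(1+t)^{-1/2}(v^2+t|Tr|^2)^{1/2}$ also belongs to $Q$. Passing to the limit along the maximizing sequence gives $\int(u^2+t|Tr|^2)^{1/2}\le\sigma(1+t)^{1/2}$. We subtract $\int u=\sigma$ and divide by $t$ to obtain
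\begin{equation*}
  \int\frac{|Tr|^2}{(u^2+t|Tr|^2)^{1/2}+u}\le\frac\sigma2.
\end{equation*}
As $t\to0^+$, monotone convergence shows that $Tr=0$ almost everywhere on $\{u=0\}$, and that $\int|Tr|^2/u\le\sigma$. Therefore $\langle r,Kh\rangle^2=(\int h\,Tr)^2\le\sigma\int h^2u$. The function $w=\sigma u$ has the required properties.
\end{proof}

\end{document}
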